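# Pruning Without Slowing Down Bayesian DAG Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain samplers for Bayesian network structures save time and memory by pruning parent sets of low score. Pruning is known to nearly preserve the posterior, but the graphs it removes may be the ones through which the chain travels between modes. We ask whether pruning also preserves the rate of mixing. For blocked Gibbs sampling, we prove that it loses only a small fraction of the spectral gap, however small the gap is. A similar guarantee holds when edge reversal moves are added. It fails for Markov blanket resampling: on six nodes, pruning can shrink the gap by an arbitrary factor. We also show that randomly thinned lists of parent sets, which can be superpolynomially shorter than pruned lists, preserve every small eigenvalue of a Gibbs sampler.

## 1 INTRODUCTION

The posterior distribution of a Bayesian network structure is usually explored by a Markov chain on directed acyclic graphs (DAGs). The simplest chains change one arc at a time (Giudici and Castelo, 2003). Stronger ones redraw whole parent sets, using the edge reversal move (REV; Grzegorczyk and Husmeier, 2008), Markov blanket resampling (MBR; Su and Borsuk, 2016), blocked Gibbs moves (Goudie and Mukherjee, 2016), or unconstrained sequential resampling (USR; Nikzad and Koivisto, 2026). These moves scan long lists of scored parent sets.

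Nikzad et al. (2025) shorten the lists by a rule called *$\epsilon$-pruning* and prove that the posterior changes little. Greenberg et al. (2026) likewise bound the change in the target caused by restricting the allowed arcs. Such results say where the modified chain converges, but not how fast. A chain often crosses between two modes through graphs of negligible probability, and these are the graphs that pruning removes. So, *does pruning slow down mixing?*

General perturbation theory does not settle this. Multiplicative comparisons of spectral gaps typically require a bounded density ratio (e.g., Kim and Rao, 2026), whereas pruning sets probabilities to zero. Bounds in total variation (Mitrophanov, 2005; Ascolani et al., 2024) are informative only when the error is smaller than the mixing rate. For DAG samplers that rate can be arbitrarily small, and rapid mixing results rely on statistical assumptions (Zhou and Chang, 2023). To our knowledge, the question has not been studied. We answer it for arbitrary local scores.

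In Section 3, we show that a Gibbs sampler on $n$ nodes retains at least a fraction $(1-\epsilon)^n$ of its spectral gap. Thus the accuracy needed for preserving the posterior already preserves mixing. We then extend the result to mixtures with single-arc and REV moves.

In Section 4, we show that MBR admits no such guarantee, for any $\epsilon>0$. The counterexample exploits the use of one node ordering in both directions of the move, and it also applies to USR. If USR instead uses two independent orderings, as in the duet sampling of Nikzad and Koivisto (2026), we prove that the guarantee returns up to a constant factor.

In Section 5, we ask whether far more can be discarded. We subsample and reweight the parent sets by sensitivity sampling (Langberg and Schulman, 2010). This may delete almost all of the posterior mass, yet we prove that *every slow eigenvalue* of a Gibbs sampler is preserved to within a small relative error. The proof borrows matrix concentration from graph sparsification (Spielman and Srivastava, 2011), where it has also been combined with Schur complements (Kyng and Sachdeva, 2016). The closest results we know show that vertex sampling preserves expanders (Chen et al., 2022) and that entropically independent distributions can be sampled on sparsified domains (Anari et al., 2022). We need no expansion or independence assumption.

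## 2 PRELIMINARIES

We first recall the pruning rule, then the moves, and finally our measure of mixing.

### 2.1 Local Scores and Pruning

Let $N=\{1,\dots,n\}$ with $n\ge2$. A DAG $G=(N,A)$ with parent sets $A_i$ has weight $\pi(G)=\prod_i\pi_i(A_i)$, where the *local scores* $\pi_i$ are nonnegative. The posterior is proportional to $\pi$. Its support $\Omega$ is assumed nonempty. For $F\subseteq\Omega$, write $\pi(F)$ for the total weight of $F$. For a local score function $f$, write $f[T,U]=\sum_{T\subseteq S\subseteq U}f(S)$.

**Definition 1** ($\epsilon$-pruning; Nikzad et al., 2025). Let $0<\epsilon<1$ and $K=n-1$. Put
$$w(R,S)=(1+1/K)^{|R|-K}K^{|R|-|S|},\qquad \psi(j,S)=\sum_{j\in R\subseteq S}f(R)\,w(R,S).$$
A nonempty set $S$ is *pruned* if $f(S)<\epsilon\,\psi(j,S)$ for all $j\in S$. The function $\tilde f$ vanishes on the pruned sets and equals $f$ elsewhere.

Nikzad et al. (2025, Theorem 1) prove that
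$$\tilde f[T,U]\ge(1-\epsilon)f[T,U]\quad\text{whenever }|T|\le1. \tag{1}$$
They deduce that pruning every node moves the posterior by at most $n\epsilon$ in total variation.

### 2.2 Moves

Below, a single parent set is always drawn proportionally to its score, among the sets that meet the stated constraints and keep the current graph acyclic. If no proposal can be made, the chain stays put.

- A *Gibbs move* on a block $B\subseteq N$ redraws $(A_i)_{i\in B}$ jointly from the conditional posterior. The *single-node Gibbs move* uses $B=\{i\}$ for a uniformly random $i$.
- A *basic move* draws an ordered pair $ij$ uniformly. It proposes to delete $i\to j$, to reverse $j\to i$, or, if neither is present, to add $i\to j$.
- A *REV move* draws an arc $i\to j$ uniformly and deletes all arcs into $i$ and $j$. It draws a parent set for $i$ that contains $j$, and then a parent set for $j$.
- An *MBR move* draws a target $i$ and an ordering of its children uniformly. It deletes the arcs into $i$ and into its children, except those leaving $i$. It draws new parents for $i$, disjoint from the old ones, and then for each child in turn, keeping $i$ as a parent.
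- A *USR move* on $B$ deletes the arcs into $B$ and redraws the parent sets one by one, in a uniformly random ordering $\sigma$ of $B$. We write $q_\sigma(G')$ for the probability of proposing $G'$.

The last four moves use the Metropolis–Hastings acceptance rule. For MBR and USR, the rule treats the target, block, and ordering as fixed. The *duet USR move* instead draws a second ordering $\tau$, uniformly and independently, and accepts with probability
$$\min\Big\{1,\ \frac{\pi(G')\,q_\tau(G)}{\pi(G)\,q_\sigma(G')}\Big\}.$$
This is the independent pairing of Nikzad and Koivisto (2026).

### 2.3 The Spectral Gap

A *mixture* selects its move with fixed probabilities. Its transition matrix $P$ is reversible, so $I-P$ has real eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$. We set $\lambda_k=\infty$ for $k>|\Omega|$. The *spectral gap* is $\lambda_2$. Its inverse determines the mixing time of the lazy chain up to a factor logarithmic in the smallest posterior probability (Levin and Peres, 2017, Ch. 12).

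A tilde, as in $\tilde\Omega$ or $\tilde\lambda_k$, refers to the same mixture with all its moves run on the modified scores.

## 3 MOVES THAT TOLERATE PRUNING

In this section and the next, the scores of all nodes are $\epsilon$-pruned.

### 3.1 Gibbs Moves

**Theorem 1** (Suppl. A.2). *For every mixture of Gibbs moves, $\tilde\lambda_k\ge(1-\epsilon)^n\lambda_k$ for all $k$.*

In words, the choice $\epsilon=\delta/n$, which bounds the posterior error by $\delta$, also bounds the relative loss in the gap by $\delta$.

The reason is that Definition 1 gives more than (1). The mass of the pruned sets can be moved onto their kept *subsets* without increasing any score by more than a factor $1/(1-\epsilon)$. Passing to a subset never creates a cycle. Hence every route through pruned graphs has a parallel route through kept graphs, and the parallel routes are barely overloaded.

### 3.2 Basic and REV Moves

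A REV move needs an arc to reverse, and passing to a subset may remove that arc. The requirement "for all $j\in S$" in Definition 1 lets us protect any one arc.

**Theorem 2** (Suppl. A.3). *Consider a mixture of Gibbs, basic, and REV moves in which the single-node Gibbs move and the REV move each have probability at least $p>0$. Let $\theta=(1-\epsilon)^{-n}-1$. Then, for all $k$,*
$$\lambda_k\le(1+4/p)\,(1+23\,\theta n^2/p)\,\tilde\lambda_k .$$
*Without basic moves, the factor $1+4/p$ can be omitted.*

Since $\theta\le2n\epsilon$ when $n\epsilon\le1/2$, taking $\epsilon=n^{-3}$ loses at most a constant factor.

*Remark 1.* The Gibbs moves are needed. Let $n=4$, and let nodes 1, 2, 3 admit only the empty parent set. For node 4, give score 1 to $\emptyset,\{3\},\{1,3\},\{2,3\}$, score $\epsilon/5$ to $\{1,2\},\{1,2,3\}$, and score 0 to the rest. No REV move is possible, and basic moves connect the six graphs. Since $\psi(j,\{1,2,3\})\ge1/4$ for all $j$, the set $\{1,2,3\}$ is pruned. The set $\{1,2\}$ is kept and becomes isolated, so the gap drops to zero.

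## 4 SEQUENTIAL RESAMPLING

MBR evaluates the same kind of sums as REV, so (1) controls all its normalizing constants. One might therefore expect Theorem 2 to extend to it.

### 4.1 One Ordering

**Theorem 3** (Suppl. A.4). *Fix a mixture on six nodes that gives positive probability to basic, REV, and MBR moves, and may also use Gibbs moves on blocks of at most three nodes. There is a constant $c>0$ such that, for all $\epsilon\in(0,1)$ and $t\ge2$, the scores in Table 1 satisfy*
$$\lambda_2\ge c\,\epsilon\qquad\text{and}\qquad\tilde\lambda_2\le10/t .$$
*The same holds with MBR replaced by USR on a uniformly random block of four nodes.*

Table 1: Local scores for Theorem 3. Unlisted sets have score zero.

| Node | Parent sets of score 1 | Other parent set | Its score |
|---|---|---|---|
| $r$ | $\emptyset$ | | |
| $1$ | $\{r\}$ | $\{r,2\}$ | $t^2$ |
| $2$ | $\{r,1\},\ \{r,3\}$ | $\{r,1,3,z\}$ | $t$ |
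| $3$ | $\{r,4\},\ \{r,2\}$ | $\{r,2,4,z\}$ | $t$ |
| $4$ | $\{r\}$ | $\{r,3\}$ | $t^2$ |
| $z$ | $\emptyset,\ \{2\},\ \{3\}$ | $\{2,3\}$ | $\epsilon/8$ |

As $t$ grows, the slowdown is unbounded. The posterior concentrates on the path $1\to2\to3\to4$ and its reversal. An MBR move at $r$ could flip the path, but its proposals are diverted by the two parent sets of score $t$, which we call *decoys*. When $z$ happens to have the parents $\{2,3\}$, both decoys would create a cycle, and the flip succeeds. So this rare parent set helps by *forbidding* proposals, and none of its subsets can replace it.

### 4.2 Two Orderings

With independent orderings, sequential resampling is as good as joint resampling, up to a factor that depends on neither $n$ nor the scores.

**Theorem 4** (Suppl. A.5). *Let a mixture choose with equal probability between the single-node Gibbs move and a duet USR move on a uniformly random block of $b$ nodes. Let $\lambda_k^*$ be the eigenvalues for the Gibbs move on a uniformly random block of $b$ nodes. There is a constant $c_b>0$, depending only on $b$, such that $c_b\lambda_k^*\le\lambda_k\le2\lambda_k^*$ for all $k$. Consequently,*
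$$\tilde\lambda_k\ge\tfrac12c_b(1-\epsilon)^n\lambda_k .$$

## 5 SCORE THINNING

We now allow the kept parent sets to be reweighted. The following procedure is applied independently to the score function $f$ of each node.

**Algorithm T** (Thinning with parameter $s$)

- **T1** For each $S$ with $f(S)>0$, let $p(S)=\min\{1,\ s\,f(S)/f[\emptyset,S]\}$.
- **T2** Keep each such $S$ independently with probability $p(S)$.
- **T3** Set $\tilde f(S)=f(S)/p(S)$ for the kept sets and $\tilde f(S)=0$ for all others.

This is standard sensitivity sampling for the sums $f[\emptyset,U]$. Our contribution is that it also preserves the spectrum of the chain.

### 5.1 Preserving the Spectrum

**Theorem 5** (Suppl. A.6). *Consider an irreducible mixture of Gibbs moves in which every node belongs to the selected block with probability at least $\rho>0$. Suppose each node has at most $m$ parent sets of positive score, and put $L=(m+1)^n$. Let $\delta,\alpha\in(0,1)$, and thin with*
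$$s\ge500\,n^2\delta^{-2}\ln(6nL^2/\alpha).$$
*Then, with probability at least $1-\alpha$, both of the following hold.*

*(i) For all $k$,*
$$e^{-\delta}\min\{\lambda_k,\rho/2\}\le\min\{\tilde\lambda_k,\rho/2\}\le e^{\delta}\min\{\lambda_k,\rho/2\}.$$

*(ii) For any $L$ events fixed in advance, such as the presence of given arcs, every posterior probability changes by at most $\delta$.*

The cap $\rho/2$ only hides components that decay about as fast as the nodes are visited. The required $s$ does not depend on the gap. Even if the chain needs exponentially many steps to change mode, one fixed sample of parent sets reproduces that time scale.

Unlike in Section 3, the discarded mass can far exceed the original mass of the kept sets, so it cannot simply be moved onto them. Instead, we express the number of eigenvalues below a threshold through a sum of quadratic forms, one for each parent set of a given node. These forms are dominated by forms that decrease as the parent set grows. This makes the easily computed ratio $f(S)/f[\emptyset,S]$ a bound on the leverage of $S$.

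### 5.2 The Length of the Lists

The expected number of kept sets is at most $s\Lambda(f)$, where
$$\Lambda(f)=\sum_{S:f(S)>0}\frac{f(S)}{f[\emptyset,S]}.$$

**Proposition 6** (Suppl. A.7). *If $\epsilon$-pruning keeps $M$ sets of positive score, then $\Lambda(f)\le M/(1-\epsilon)$. For the sparse prior $f(S)=n^{-|S|}$, we have $\Lambda(f)<e$, whereas $\epsilon$-pruning keeps every set of size at most $\log_2(1/\epsilon)-1$.*

Thus, for constant $\delta$ and $\alpha$ and for $\epsilon\le1/2$, thinned lists are in expectation at most polynomially longer than pruned lists. For the sparse prior they have $O(n^4)$ sets, against $n^{\Omega(\log n)}$ for $(1/n)$-pruning. One can also prune first and then thin, combining Theorems 1 and 5.

## 6 CONCLUDING REMARKS

Whether pruning preserves mixing depends on the move. It does for Gibbs moves, and up to bounded factors for their mixtures with basic and REV moves or with duet USR moves. It does not for MBR. The proofs of Theorems 1 and 5 use only that acyclicity survives arc deletion, so they also cover polytrees and networks of bounded treewidth.

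Our results are theoretical. The scores in Table 1 are constructed, and we do not know how often real data produce the same effect. The value of $s$ in Theorem 5 is too large for current benchmark networks, and thinning still computes every score once. It remains open how far $s$ can be reduced, and whether Theorem 2 holds with a constant factor already for $\epsilon$ of order $1/n$.

# Supplementary Materials

## A PROOFS

### A.1 Dirichlet Forms

We compare Dirichlet forms (Diaconis and Saloff-Coste, 1993), extending test functions when the state spaces differ (see Smith, 2015). Call $\pi(G)P(G,G')$ the *flow* between $G$ and $G'$. For $\varphi:\Omega\to\mathbb R$, let
$$\mathcal E(\varphi)=\tfrac12\sum_{G,G'}\pi(G)P(G,G')\big(\varphi(G)-\varphi(G')\big)^2,\qquad\|\varphi\|^2=\sum_G\pi(G)\varphi(G)^2 .$$
By the min–max principle, $\lambda_k$ is the minimum, over $k$-dimensional spaces of functions, of the maximum of $\mathcal E(\varphi)/\|\varphi\|^2$.

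For $F\subseteq\Omega$, define
$$\mathcal V(F)=\min_{c\in\mathbb R}\sum_{G\in F}\pi(G)\big(\varphi(G)-c\big)^2=\frac1{2\pi(F)}\sum_{G,G'\in F}\pi(G)\pi(G')\big(\varphi(G)-\varphi(G')\big)^2 ,$$
with $\mathcal V(\emptyset)=0$. The minimum is attained at the weighted mean of $\varphi$ on $F$.

A *$B$-fiber* is a maximal set of graphs in $\Omega$ that share their parent sets outside $B$. The form of the Gibbs move on $B$ is $\mathcal E_B=\sum_F\mathcal V(F)$, summed over the $B$-fibers. Write $\mathcal E_i$ for $\mathcal E_{\{i\}}$, and $\mathcal S=\frac1n\sum_i\mathcal E_i$ for the form of the single-node Gibbs move. A *box* is a subset of $\Omega$ that is a Cartesian product of families of parent sets. We use three standard facts.

- **(V1)** If $F_1,F_2,\dots$ are disjoint subsets of $F$, then $\sum_l\mathcal V(F_l)\le\mathcal V(F)$.
- **(V2)** Reversible transitions within $F$, of total probability at most $q$ from each state, contribute at most $2q\,\mathcal V(F)$ to the Dirichlet form. This follows from $(x-y)^2\le2(x-c)^2+2(y-c)^2$.
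- **(V3)** If $F$ is a box, then $\mathcal V(F)\le\sum_i\sum_{F'}\mathcal V(F\cap F')$, where $F'$ ranges over the $\{i\}$-fibers. This is the Efron–Stein inequality.

### A.2 Proof of Theorem 1

**Lemma 7.** *Let $|T|\le1$. There is a random map $\kappa_T$, defined on the sets $S\supseteq T$ with $f(S)>0$, that fixes the kept sets and satisfies $T\subseteq\kappa_T(S)\subseteq S$, $\tilde f(\kappa_T(S))>0$, and*
$$\sum_Sf(S)\Pr[\kappa_T(S)=R]\le f(R)/(1-\epsilon)\quad\text{for all }R .$$

*Proof.* For each pruned $S\supseteq T$, fix an element $j_S\in S$, taking the element of $T$ if there is one. Consider the walk that steps from a pruned $S$ to $R$, where $j_S\in R\subseteq S$, with probability $f(R)w(R,S)/\psi(j_S,S)$. It stops on reaching a kept set, which we define to be $\kappa_T(S)$.

Start with mass $f(S)$ on each $S\supseteq T$. Let $\mu_h(R)$ be the mass that arrives at $R$ in step $h$, so that $\mu_0\le f$. If $\mu_h\le\epsilon^hf$, then
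$$\mu_{h+1}(R)\le\epsilon^hf(R)\sum_{\text{pruned }S\supseteq R\cup T}\frac{f(S)\,w(R,S)}{\psi(j_S,S)}\le\epsilon^{h+1}f(R),$$
since $\sum_{S\supseteq R}w(R,S)=1$ by the binomial theorem. Hence the walk stops almost surely, and summing over $h$ gives the bound. ∎

Call the graphs in $\Omega\setminus\tilde\Omega$ *lost*. Obtain $\kappa G$ from $G$ by applying $\kappa_\emptyset$ independently at every node. It is a subgraph of $G$, so it lies in $\tilde\Omega$. With $\theta=(1-\epsilon)^{-n}-1$, multiplying the bounds of Lemma 7 gives, for every $H\in\tilde\Omega$,
$$\sum_{G\in\Omega}\pi(G)\Pr[\kappa G=H]\le(1+\theta)\pi(H),\qquad\sum_{G\text{ lost}}\pi(G)\Pr[\kappa G=H]\le\theta\,\pi(H). \tag{2}$$
The second bound follows from the first because $G=H$ contributes $\pi(H)$.

Extend a function $\varphi$ on $\tilde\Omega$ to $\Omega$ by $\hat\varphi(G)=\mathbb E\,\varphi(\kappa G)$. The extension is linear and injective, and $\|\hat\varphi\|\ge\|\varphi\|$. By the min–max principle,
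$$\mathcal E(\hat\varphi)\le C\,\tilde{\mathcal E}(\varphi)\text{ for all }\varphi\quad\text{implies}\quad\lambda_k\le C\,\tilde\lambda_k\text{ for all }k. \tag{3}$$

Let $\bar\varphi_B(H)$ be the mean of $\varphi$ on the $B$-fiber of $H$ in $\tilde\Omega$. It depends only on the parent sets outside $B$. Therefore $\mathbb E\,\bar\varphi_B(\kappa G)$ is constant on each $B$-fiber of $\Omega$. By Jensen's inequality and (2),
$$\mathcal E_B(\hat\varphi)\le\sum_G\pi(G)\,\mathbb E\big[(\varphi-\bar\varphi_B)^2(\kappa G)\big]\le(1+\theta)\,\tilde{\mathcal E}_B(\varphi). \tag{4}$$
Average over $B$ and apply (3). ∎

### A.3 Proof of Theorem 2

Let $\mathcal R$ be the form of the REV move.

*The structure of REV.* Fix nodes $i\ne j$. An *$ij$-class* $F$ consists of those graphs of an $\{i,j\}$-fiber in which $i$ and $j$ are adjacent. Split it into $F_1$, with the arc $i\to j$, and $F_2$, with the arc $j\to i$.

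Let $D_i$ and $D_j$ be the descendant sets of $i$ and $j$, including the node itself, after all arcs into $i$ and $j$ are deleted. Then $F_2$ is the box given by
$$j\in A_i,\qquad A_i\cap D_i=\emptyset,\qquad A_j\cap(D_i\cup D_j)=\emptyset,$$
and symmetrically for $F_1$. Having selected the arc, REV draws from the opposite box proportionally to $\pi$. So the flow between $G\in F_1$ and $G'\in F_2$ is
$$\pi(G)\pi(G')\min\Big\{\frac1{|A|\,\pi(F_2)},\frac1{|A'|\,\pi(F_1)}\Big\}\ \ge\ \frac2{n^2}\,\frac{\pi(G)\pi(G')}{\pi(F)}. \tag{5}$$

If $x_1$ and $x_2$ are the means of $\varphi$ on the two boxes, then
$$\mathcal V(F)=\mathcal V(F_1)+\mathcal V(F_2)+\frac{\pi(F_1)\pi(F_2)}{\pi(F)}(x_1-x_2)^2 ,$$
where the last term is zero if a box is empty. By (5) and Jensen's inequality, that term is at most $n^2/2$ times the contribution of $F$ to $\mathcal R$. Summed over the $ij$-classes, the first two terms are at most $\mathcal E_i+\mathcal E_j$, by (V3) and (V1). Writing $\mathcal D_{ij}$ for the sum of $\mathcal V(F)$ over the $ij$-classes, we get
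$$\sum_{i<j}\mathcal D_{ij}\le n(n-1)\,\mathcal S+\tfrac12n^2\,\mathcal R . \tag{6}$$
The same holds for the pruned scores.

*Basic moves.* The additions and deletions that change $A_j$ have total probability at most $1/n$. A given arc is reversed with probability at most $1/(n(n-1))$. By (V2) and (6), the form of the basic move is at most
$$2\mathcal S+\frac2{n(n-1)}\sum_{i<j}\mathcal D_{ij}\le4(\mathcal S+\mathcal R). \tag{7}$$

*The extension on lost graphs.* Let $\varphi$ and $\hat\varphi$ be as in Section A.2. For a graph $G$ with the arc $j\to i$, define $\kappa'G$ by using $\kappa_{\{j\}}$ at node $i$ and the same outcomes as $\kappa G$ at the other nodes. Define $\kappa'$ symmetrically for graphs with the arc $i\to j$. The map $\kappa'$ keeps the arc, and it satisfies (2) on its domain.

Let $g(H)$ be the mean of $\varphi$ on the $ij$-class of $H$ in $\tilde\Omega$, and put $c(G)=\mathbb E\,g(\kappa'G)$. Since $g$ depends only on the parent sets outside $\{i,j\}$, the function $c$ is constant on each $ij$-class of $\Omega$. It equals $g$ on the graphs that are not lost.

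If $G$ has the arc $j\to i$, then $\kappa G$ and $\kappa'G$ lie in the same $\{i\}$-fiber. Hence
$$(\hat\varphi-c)^2(G)\le3\,\mathbb E\big[(\varphi-\bar\varphi_{\{i\}})^2(\kappa G)+(\varphi-\bar\varphi_{\{i\}})^2(\kappa'G)+(\varphi-g)^2(\kappa'G)\big].$$
Summing over both orientations and using the second bound in (2),
$$\sum_{\substack{G\text{ lost}\\ i,j\text{ adjacent}}}\pi(G)(\hat\varphi-c)^2(G)\le3\theta\,\big(2\tilde{\mathcal E}_i+2\tilde{\mathcal E}_j+\tilde{\mathcal D}_{ij}\big). \tag{8}$$
Here and below, forms with a tilde are evaluated at $\varphi$.

*The REV form of the extension.* By the formula in (5), pruning can only increase the flow between two graphs of $\tilde\Omega$. Such pairs thus contribute at most $\tilde{\mathcal R}$ to $\mathcal R(\hat\varphi)$.

For any other pair in an $ij$-class, bound the squared difference by $2(\hat\varphi-c)^2(G)+2(\hat\varphi-c)^2(G')$, and charge each term to its graph. A lost graph $G$ has total flow at most $\pi(G)$. A graph $G\in\tilde\Omega$ has flow at most $2\epsilon\,\pi(G)$ to lost graphs, because by (1) each of the two proposed parent sets is pruned with probability at most $\epsilon$. Using (8), (6), and $\epsilon\le\theta$,
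$$\mathcal R(\hat\varphi)\le\tilde{\mathcal R}+\sum_{i<j}\Big(12\theta\,(\tilde{\mathcal E}_i+\tilde{\mathcal E}_j)+(6\theta+4\epsilon)\tilde{\mathcal D}_{ij}\Big)\le\tilde{\mathcal R}+22\,\theta n^2(\tilde{\mathcal S}+\tilde{\mathcal R}). \tag{9}$$

*Conclusion.* Let $\mathcal E^0$ be the part of $\mathcal E$ due to Gibbs and REV moves. For either set of scores, $\mathcal E^0\ge p(\mathcal S+\mathcal R)$. Thus (7) gives $\mathcal E\le(1+4/p)\mathcal E^0$, while (4) and (9) give
$$\mathcal E^0(\hat\varphi)\le(1+23\,\theta n^2/p)\,\tilde{\mathcal E}^0(\varphi).$$
Since $\tilde{\mathcal E}^0\le\tilde{\mathcal E}$, the theorem follows from (3). ∎

### A.4 Proof of Theorem 3

Here $K=5$. At node $z$, we have $\psi(j,\{2,3\})\ge(5/4)^{-3}/4>1/8$ for $j=2,3$, so $\{2,3\}$ is pruned. Every other nonempty listed set $S$ has an element $j$ that lies in no listed proper subset of $S$. Then $\psi(j,S)\le f(S)$, and $S$ is kept.

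Call $(A_1,\dots,A_4)$ the *core* of a graph. The scores are symmetric under exchanging $1\leftrightarrow4$ and $2\leftrightarrow3$. Excluding cycles of length two leaves seven cores:

- the paths $X:1\to2\to3\to4$ and $Y:4\to3\to2\to1$, each of weight $t^2$;
- these two paths without their last arc, each of weight 1;
- three cores with both $1\to2$ and $4\to3$, of weights $1,t,t$, the last two containing a decoy.

The children of $r$ are always $1,2,3,4$. Hence MBR at $r$ coincides with USR on these four nodes, and it leaves $A_z$ unchanged. Given $A_z$ and the ordering $\sigma$, its proposal distribution $q_\sigma$ does not depend on the current core. As $X$ and $Y$ have equal weight, the move goes from one to the other with probability
$$\min\{q_\sigma(X),q_\sigma(Y)\}. \tag{10}$$

*Before pruning.* Let $G^*$ be the graph with core $X$ and $A_z=\emptyset$. We describe a route to $G^*$ from an arbitrary graph.

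First delete the at most two arcs into $z$. These basic moves are always accepted.

Next reach $X$ or $Y$ in at most one move. A path that lacks its last arc is completed by a basic move, which is always accepted. For the three remaining cores, we may assume by symmetry that $A_2=\{r,1\}$. Then REV on $4\to3$ proposes $X$. The acceptance ratio is $(|A|/|A'|)\,t^2/(1+t)\ge1/15$.

If the core is now $Y$, add $2\to z$ and $3\to z$. The first addition is always accepted, and the second with probability $\epsilon/8$. Both decoys are now excluded. For $\sigma=(2,3,1,4)$,
$$q_\sigma(X)=\frac14\cdot\frac{t^2}{1+t^2},\qquad q_\sigma(Y)=\frac12\cdot\frac{t^2}{1+t^2},$$
so (10) is at least $1/8$. Move to $X$ and delete the two arcs again.

The route has at most eight steps. Therefore the lazy chain $(I+P)/2$ is at $G^*$ after eight steps with probability at least $c'\epsilon$, from any start, where $c'>0$ depends only on the mixture. Doeblin's bound gives $(1-\lambda_2/2)^8\le1-c'\epsilon$, whence $\lambda_2\ge c'\epsilon/4$.

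*After pruning.* Let $\mathcal X$ and $\mathcal Y$ be the sets of graphs with cores $X$ and $Y$. Each has weight $3t^2$. All other graphs together have weight at most $3(3+2t)\le12t$.

A step from $\mathcal X$ to $\mathcal Y$ changes four parent sets, so it must be an MBR or USR move. MBR preserves the children of its target. Each of the nodes $1,\dots,4$ has different children in $X$ and $Y$, and $z$ has no children in either. So the target must be $r$. For USR, the block must be $\{1,2,3,4\}$.

Since $A_z\ne\{2,3\}$, we may assume by symmetry that $2\notin A_z$. There are two cases.

- If 1 precedes 2 in $\sigma$, then $\{r,2\}$ is available at the turn of node 1. Thus $q_\sigma(X)\le t^{-2}$.
- If 2 precedes 1, then during the generation of $Y$ node 2 has no children at its turn. Its decoy is available, so $q_\sigma(Y)\le1/t$.

By (10), the flow from $\mathcal X$ to $\mathcal Y$ is at most $3t$. The flow from $\mathcal X$ to the other graphs is at most their weight, $12t$. Taking the centered indicator of $\mathcal X$ as a test function,
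$$\tilde\lambda_2\le15t\,\Big(\frac1{\pi(\mathcal X)}+\frac1{\pi(\tilde\Omega\setminus\mathcal X)}\Big)\le\frac{10}t .\qquad∎$$

### A.5 Proof of Theorem 4

By (V1), $\mathcal E_i\le\mathcal E_B$ for $i\in B$. By (V2), the form of the duet move on $B$ is at most $2\mathcal E_B$. Averaging over $B$ gives $\lambda_k\le2\lambda_k^*$.

For the lower bound, fix a $B$-fiber $F$. Let $\mathcal S_F$ be its contribution to $\sum_{i\in B}\mathcal E_i$, and $\mathcal U_F$ its contribution to the form of the duet move on $B$. We show that
$$\mathcal V(F)\le C_b\,(\mathcal S_F+\mathcal U_F) \tag{11}$$
for a constant $C_b$. Summing over $F$ and averaging over $B$ then gives $\lambda_k^*\le2b\,C_b\lambda_k$. The last claim of the theorem follows by applying this to the pruned scores and using Theorem 1.

*Boxes.* Rescale $\pi$ so that, on $F$, the scores outside $B$ have product 1. Let $D_j$ be the descendants of $j$, including $j$, after all arcs into $B$ are deleted. For an ordering $\sigma$ of $B$, let $F_\sigma\subseteq F$ be given by the constraints that each $A_i$, $i\in B$, avoids $D_i$ and every $D_j$ with $j$ after $i$.

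These constraints imply acyclicity, so $F_\sigma$ is a box. Its weight is $Z_\sigma=\prod_{i\in B}Z_{\sigma,i}$, where $Z_{\sigma,i}$ is the total score of the sets allowed for $i$. Every DAG has a topological ordering, so the boxes cover $F$. We ignore the empty ones. By (V3), $\mathcal V(F_\sigma)\le\mathcal S_F$. Let $x_\sigma$ be the mean of $\varphi$ on $F_\sigma$.

*Light graphs.* Let $Z_i(G)=\pi_i[\emptyset,U_i]$, where $U_i$ is the set of non-descendants of $i$ in $G$. Put $\ell=8b\cdot b!$. Call $G\in F$ *light* if $\prod_{i\in B}Z_i(G)\le\ell^b\pi(F)$, and let $F^\circ$ be the set of light graphs.

If USR generates $G$ in a reverse topological ordering of $G$, each node already has all its descendants at its turn. The proposal probability is then $\pi(G)/\prod_{i\in B}Z_i(G)$. With probability at least $(b!)^{-2}$, the duet move selects such an ordering for both the current and the proposed graph. Hence the flow between light graphs $G$ and $G'$ is at least $\pi(G)\pi(G')/\big((b!)^2\ell^b\pi(F)\big)$, and
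$$\pi(F^\circ)\,\mathcal V(F^\circ)\le(b!)^2\ell^b\,\pi(F)\,\mathcal U_F . \tag{12}$$

*Bad boxes lead to heavier boxes.* Call $\sigma$ *good* if light graphs carry at least half the weight of $F_\sigma$, and *bad* otherwise. A graph of $F_\sigma$ that is not light has $Z_i(G)>\ell Z_{\sigma,i}$ for some $i$. So if $\sigma$ is bad, there is one $i$ for which such graphs have weight at least $Z_\sigma/(2b)$.

Apply the Gibbs move on $\{i\}$ to these graphs, weighted by $\pi$. This gives a measure on pairs $(G,G')$. Its second marginal is at most $\pi/\ell$, because the starting graphs occupy at most a fraction $1/\ell$ of any $\{i\}$-fiber. For some $\tau$, the pairs with $G'\in F_\tau$ have measure at least $Z_\sigma/(2b\cdot b!)=4Z_\sigma/\ell$. It follows that $Z_\tau\ge4Z_\sigma$. Summing
$$(x_\sigma-x_\tau)^2\le3\big[(x_\sigma-\varphi(G))^2+(\varphi(G)-\varphi(G'))^2+(\varphi(G')-x_\tau)^2\big]$$
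over these pairs bounds the right side by $3(\mathcal S_F+2\mathcal S_F+\mathcal S_F)$. Thus
$$Z_\sigma(x_\sigma-x_\tau)^2\le3\ell\,\mathcal S_F . \tag{13}$$

*Conclusion.* The heaviest box must be good, so $\pi(F^\circ)\ge\pi(F)/(2\,b!)$. By (12), $\mathcal V(F^\circ)\le2(b!)^3\ell^b\,\mathcal U_F$.

Let $x$ be the mean of $\varphi$ on $F^\circ$, and put $a_\sigma=\sqrt{Z_\sigma}\,|x_\sigma-x|$. If $\sigma$ is good, summing $(x_\sigma-x)^2\le2(x_\sigma-\varphi)^2+2(\varphi-x)^2$ over $F_\sigma\cap F^\circ$ gives $a_\sigma^2\le4\mathcal S_F+4\mathcal V(F^\circ)$. If $\sigma$ is bad, (13) gives $a_\sigma\le\sqrt{3\ell\mathcal S_F}+a_\tau/2$. Applying the relevant bound to the largest $a_\sigma$, we get $\max_\sigma a_\sigma^2\le12\ell\,\mathcal S_F+4\mathcal V(F^\circ)$. Finally,
$$\mathcal V(F)\le\sum_\sigma\big(\mathcal V(F_\sigma)+a_\sigma^2\big)\le b!\,\big(13\ell\,\mathcal S_F+4\mathcal V(F^\circ)\big),$$
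which proves (11). ∎

### A.6 Proof of Theorem 5

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). Let $X_S$ be independent, centered, symmetric matrices of order $d$, with $\|X_S\|\le R$ and $\|\sum_S\mathbb EX_S^2\|\le v$. Then
$$\Pr\Big[\big\|\textstyle\sum_SX_S\big\|\ge\eta\Big]\le2d\exp\Big(-\dfrac{\eta^2/2}{v+R\eta/3}\Big).$$

**Lemma 8.** *Let $Q_S$ and $M_S$ be symmetric matrices of order $d$ such that $\pm Q_S\preceq3M_S$, and $M_S\preceq M_R$ whenever $R\subseteq S$. Let $\tilde f$ be the output of Algorithm T, and let $0<\eta\le1$. Then, except with probability $2d\,e^{-\eta^2s/20}$,*
$$\pm\sum_S\big(\tilde f(S)-f(S)\big)Q_S\preceq\eta\sum_Sf(S)M_S .$$

*Proof.* Each $M_S$ is positive semidefinite. If $f(S)>0$, both $M_S$ and $Q_S$ vanish on the kernel of $\sum_Sf(S)M_S$. After restricting to the range of this sum and changing basis, we may assume that it equals $I$. Monotonicity gives
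$$f[\emptyset,S]\,M_S\preceq\sum_{R\subseteq S}f(R)M_R\preceq I .$$
Write $Q_S=3M_S^{1/2}CM_S^{1/2}$ with $C$ symmetric and $\|C\|\le1$. Then $\|Q_S\|\le3/f[\emptyset,S]$ and $Q_S^2\preceq9M_S/f[\emptyset,S]$.

The variable $\tilde f(S)-f(S)$ is centered, has absolute value at most $f[\emptyset,S]/s$, and has variance at most $f(S)f[\emptyset,S]/s$. So Bernstein's inequality applies with $R=3/s$ and $v=9/s$. ∎

Put $\eta=\delta/(5n)$ and $\chi=(1+\eta)/(1-\eta)\le3/2$. We thin the nodes one at a time. Fix a node $i$ with scores $f$, and condition on the current scores of the other nodes. Until the last paragraph, a tilde refers to thinning this node only, and the chain before this step is assumed irreducible. Let $\rho_B$ be the probability of block $B$, and let $\rho_i=\sum_{B\ni i}\rho_B\ge\rho$.

*Step 1: one quadratic form per parent set.* Let $\mathcal H$ be the set of tuples $H=(A_j)_{j\ne i}$ of positive weight $\omega(H)=\prod_{j\ne i}\pi_j(A_j)$. Let $\mathcal H_S$ consist of those that form a DAG together with $A_i=S$. Then
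$$R\subseteq S\quad\text{implies}\quad\mathcal H_S\subseteq\mathcal H_R . \tag{14}$$

For $u:\mathcal H_S\to\mathbb R$, put $\|u\|_S^2=\sum_{H\in\mathcal H_S}\omega(H)u(H)^2$. Let $\mathcal E^S(u)=\sum_{B\not\ni i}\rho_B\sum_F\mathcal V(F)$, where $F$ ranges over the $B$-fibers of $\mathcal H_S$ and $\mathcal V$ is computed for $u$ with the weights $\omega$.

Let $c=(c_B)_{B\ni i}$, where $c_B$ is a function on $\mathcal H$ that ignores the coordinates in $B$. Such tuples form a space of dimension at most $\sum_{B\ni i}m^{n-|B|}\le L$. For real $\lambda<\rho_i$, define
$$J_S^\lambda(u,c)=\sum_{B\ni i}\rho_B\|u-c_B\|_S^2+\mathcal E^S(u)-\lambda\|u\|_S^2,\qquad Q_S^\lambda(c)=\min_uJ_S^\lambda(u,c).$$
The minimum exists because $\lambda<\rho_i$. The quadratic form $Q_S^\lambda$ does not depend on $f$.

Write $\varphi_S=\varphi(S,\cdot)$. By the definition of $\mathcal V$,
$$\mathcal E(\varphi)-\lambda\|\varphi\|^2=\min_c\sum_Sf(S)\,J_S^\lambda(\varphi_S,c).$$
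Minimizing the same sum over $\varphi$ instead gives $\sum_Sf(S)Q_S^\lambda(c)$.

Eliminating variables from a quadratic form by a finite minimization preserves its number of negative eigenvalues. Indeed, completing the square splits the form into the reduced form and a positive semidefinite form in separate variables. Therefore
$$\nu(\lambda):=\#\{k:\lambda_k<\lambda\}\ \text{ is the number of negative eigenvalues of }\sum_Sf(S)Q_S^\lambda . \tag{15}$$
The same holds for $\tilde\nu$ and $\tilde f$, with the same forms $Q^\lambda_S$.

*Step 2: three properties.* Let $0<\lambda\le\rho/2$ and put $M_S=Q_S^{-\lambda}$.

(a) *We have $M_S\preceq M_R$ for $R\subseteq S$.* All three terms of $J_R^{-\lambda}(u,c)$ are nonnegative. By (14) and (V1), none increases when $u$ is restricted to $\mathcal H_S$.

(b) *We have $\pm Q_S^\lambda\preceq3M_S$.* Let $\bar c=\sum_{B\ni i}\rho_Bc_B/\rho_i$ and $\Gamma=\sum_{B\ni i}\rho_B\|c_B-\bar c\|_S^2\ge0$. The first term of $J_S^\lambda$ equals $\rho_i\|u-\bar c\|_S^2+\Gamma$. Diagonalize $\mathcal E^S$ in a $\|\cdot\|_S$-orthonormal basis, with eigenvalues $y_l\ge0$, and let $\bar c_l$ be the coordinates of $\bar c$. Minimizing in each coordinate gives
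$$Q_S^{\pm\lambda}(c)=\Gamma+\sum_l\frac{\rho_i\,(y_l\mp\lambda)}{\rho_i+y_l\mp\lambda}\,\bar c_l^{\,2}.$$
The claim follows from $|y_l-\lambda|\le y_l+\lambda$ and $\rho_i+y_l+\lambda\le3(\rho_i+y_l-\lambda)$.

(c) *We have $Q_S^\lambda+\eta M_S\preceq(1+\eta)Q_S^{\lambda/\chi}$ and $Q_S^\lambda-\eta M_S\succeq(1-\eta)Q_S^{\chi\lambda}$.* As a minimum of affine functions, $Q_S^\lambda(c)$ is concave in $\lambda$ on $(-\infty,\rho_i)$. Note that $\chi\lambda<\rho_i$, and use
$$\frac\lambda\chi=\frac{\lambda+\eta(-\lambda)}{1+\eta},\qquad\lambda=(1-\eta)\chi\lambda+\eta(-\lambda).$$

*Step 3: the eigenvalues.* Fix $\lambda\in(0,\rho/2]$. By Lemma 8 and (a)–(c), except with probability $2Le^{-\eta^2s/20}$,
$$(1-\eta)\sum_Sf(S)Q_S^{\chi\lambda}\preceq\sum_S\tilde f(S)Q_S^\lambda\preceq(1+\eta)\sum_Sf(S)Q_S^{\lambda/\chi}.$$
By (15), this implies
$$\nu(\lambda/\chi)\le\tilde\nu(\lambda)\le\nu(\chi\lambda). \tag{16}$$

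For $k\ge2$, let $\mu_k=\min\{\lambda_k,\rho/2\}$, which is positive by irreducibility. These numbers take at most $|\Omega|\le L$ distinct values. Require (16) at every $\lambda=\mu_k/\chi$, and at every $\lambda=\chi^2\mu_k$ that does not exceed $\rho/2$. These are at most $2L$ values.

Then $\tilde\nu(\mu_k/\chi)\le\nu(\mu_k)<k$, so $\tilde\mu_k\ge\mu_k/\chi$. In particular, the chain remains irreducible. If $\chi^2\mu_k\le\rho/2$, then $\mu_k=\lambda_k$ and $\tilde\nu(\chi^2\mu_k)\ge\nu(\chi\lambda_k)\ge k$, so $\tilde\mu_k\le\chi^2\mu_k$. If $\chi^2\mu_k>\rho/2$, this upper bound is trivial.

*Step 4: posterior probabilities.* Apply Lemma 8 with $d=1$ and $M_S=\sum_{H\in\mathcal H_S}\omega(H)$, which is monotone by (14). The choice $Q_S=M_S$ shows that the total weight $Z=\pi(\Omega)$ satisfies $\tilde Z\ge(1-\eta)Z$. Hence $\tilde\Omega\ne\emptyset$ and $\tilde\lambda_1=0$.

For an event $\mathcal A$ of current posterior probability $q$, choose
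$$Q_S=\sum_{H\in\mathcal H_S}\omega(H)\big(\mathbf 1[(S,H)\in\mathcal A]-q\big).$$
Then $|Q_S|\le M_S$, $\sum_Sf(S)Q_S=0$, and $\sum_S\tilde f(S)Q_S=(\tilde q-q)\tilde Z$. Thus $|\tilde q-q|\le\eta/(1-\eta)$.

*Step 5: all nodes.* Steps 3 and 4 fail for a given node with probability at most
$$(4L^2+2L+2)\,e^{-\eta^2s/20}\le6L^2e^{-\eta^2s/20}\le\alpha/n .$$
If no node fails, each $\mu_k$ changes in total by a factor of at most $\chi^{2n}\le e^{5n\eta}=e^\delta$ in either direction. Each of the given posterior probabilities changes by at most $n\eta/(1-\eta)\le\delta$. ∎

### A.7 Proof of Proposition 6

Since $\kappa_\emptyset(S)\subseteq S$, Lemma 7 gives
$$\Lambda(f)\le\sum_{S:f(S)>0}f(S)\,\mathbb E\,\frac1{f[\emptyset,\kappa_\emptyset(S)]}\le\frac1{1-\epsilon}\sum_{R:\tilde f(R)>0}\frac{f(R)}{f[\emptyset,R]}\le\frac M{1-\epsilon},$$
where $\tilde f$ is the $\epsilon$-pruning of $f$.

Now let $f(S)=n^{-|S|}$. Since $f[\emptyset,S]\ge1$, we have $\Lambda(f)\le(1+1/n)^{n-1}<e$. On the other hand,
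$$\psi(j,S)\le\sum_{j\in R\subseteq S}n^{-|R|}K^{|R|-|S|}\le2^{|S|-1}K^{-|S|}\le2^{|S|+1}f(S),$$
because $(n/K)^{|S|}\le(1+1/K)^K<4$. Hence $S$ is kept whenever $\epsilon\,2^{|S|+1}\le1$. ∎
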